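# Unpredictable in Every Window: The Complexity of Perpetual Control Improvisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reactive control improvisation synthesizes controllers that are correct and hard to predict, but only during one finite window. We study controllers that run forever and must stay unpredictable in *every* window: whatever has happened so far, no guess of the next $n$ rounds may succeed with probability above $\rho$. For safety automata, where one window takes polynomial time, realizability becomes undecidable, even with no adversary, with $n=9$, and with $\rho$ and the alphabet fixed. Lengthening the window restores computability. For every realizable safety instance without a soft constraint, we can compute a finite-state controller achieving $\rho$ on windows of length $\lfloor 4n/3\rfloor$. The factor $4/3$ is optimal for deterministically updated finite memory. Giving up a fraction $\delta$ of the min-entropy restores efficiency. Over a fixed alphabet, an instance of size $s$ with a parity specification and no soft constraint then reduces to one ordinary parity game of size $s^{O(1/\delta)}$. For safety and Büchi automata this gives a polynomial-time approximation scheme, and we prove unconditionally that its exponent is optimal up to a constant factor.

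## 1 Introduction

A reactive system is usually meant to run indefinitely, and reactive synthesis accordingly deals with infinite words [19]. For some systems, correctness is only part of what is wanted. A patrol is of little use if an intruder can foresee it, and a test generator should not settle into a routine.

Fremont and Seshia [13] made randomness part of the specification. Their *reactive control improvisation* (RCI), which builds on control improvisation [12], asks for a strategy in a game of fixed length. The strategy must always meet a hard constraint, usually meet a soft constraint, and give no play probability above $\rho$. They characterized realizability by a quantity called *width* and solved the problem in polynomial time for deterministic automata. They left infinite words open, observing that a bound on the probability of a whole infinite play says almost nothing. As a substitute they proposed periodic replanning.

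We impose their randomness constraint on every window of $n$ rounds, conditional on the entire past. This is the guarantee needed against an observer who can watch for as long as it likes before making a prediction. Replanning does not provide it, as we show in Sec. 3. Neither does a bound on the long-run entropy rate, which permits arbitrarily long predictable stretches.

Later variants of control improvisation, with causal entropy [24] or with labels and costs [14], keep a finite horizon. Work on infinite horizons has considered asymptotic growth rates [2, 4], total entropy [21], and the entropy of the distribution over states [3, 16]. Our constraint is that of a Chor–Goldreich block source [10], required at every offset. The closest synthesis results concern other windowed properties. Bordais et al. [6] prove undecidability for global window PCTL, a logic with linear inequalities between the probabilities of chosen events. We have only one upper bound, shared by all words, so their hardness result does not apply. Brázdil et al. [7] approximate optimal patrolling strategies in exponential time, for the objective of reaching an attacked location before a deadline.

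Call an instance a *safety instance* if its hard constraint is a safety automaton and it has no soft constraint. Our contributions are:

- The exact price of finite memory. Realizable safety instances have computable finite-state improvisers for window $\lfloor 4n/3\rfloor$, and finite memory can fail for every smaller factor (Sec. 4).
- Undecidability of safety instances for every fixed $n\ge 9$, with no adversary and a suitable fixed alphabet and $\rho$. Lengthening the window by a factor below $10/9$ does not restore computability (Sec. 5).
- A reduction to finite games that keeps the window and replaces $\rho$ by $\rho^{1-\delta}$. It handles a parity or LTL hard constraint alone, or a safety hard constraint with a parity soft constraint (Sec. 6).
- An unconditional lower bound showing that, for safety instances over a fixed alphabet, the running time must have exponent $\Theta(1/\delta)$ (Sec. 7).

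Section 8 collects the results and lists what remains open.

## 2 Background

### 2.1 Notation

Let $\Sigma$ be a finite alphabet. Specifications are deterministic parity automata over $\Sigma$ unless we say otherwise. A *safety automaton* has a rejecting sink and accepts the infinite words that never reach it. Logarithms have base 2.

We use three standard facts. Parity games with $m$ positions and $d$ priorities have positional winning strategies, computable in time $m^{O(d)}$ [15]. Finite turn-based stochastic parity games have optimal strategies that are deterministic and positional [9]. Solvability of a finite system of rational polynomial inequalities over the reals is decidable, and an algebraic solution can be computed when one exists [22].

### 2.2 Synthesis Games

We use the game of [13], continued forever. In each *round* we choose a letter and then the adversary chooses a letter. A *strategy* assigns a distribution over $\Sigma$ to every history at which its owner moves. Our strategy $\sigma$ and an adversary $\tau$ determine a probability measure $P_{\sigma,\tau}$ on infinite *plays*.

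Given $\sigma$ and a play, write $p_t$ for the probability that $\sigma$ assigned to our letter in round $t\ge1$. The play is *possible* if every $p_t$ is positive. A strategy is *finite-state* if its distribution depends only on the state of a deterministic finite automaton reading the history.

The *width* of a set $X$ of $n$-round plays is computed backward through the game tree. A leaf has value 1 if it is in $X$ and 0 otherwise. We take sums at our turns and minima at the adversary's. Fremont and Seshia prove that we can always produce a play in $X$, with no play more likely than $\rho$, iff the width is at least $1/\rho$. They compute widths for deterministic automata in polynomial time [13, Secs. 4 and 6].

## 3 Problem Definition

### 3.1 Motivating Example

In each round a drone either follows its route (letter 0) or takes one of $k$ detours. After a detour it must follow the route for $n-1$ rounds.

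Suppose it plans $n$ rounds at a time, as randomly as possible. Its first plan is uniform over $1+kn$ routes. An intruder who sees a detour in round 1 knows that the next $n-1$ letters are 0. The second plan then begins with 0 with probability
$$\frac{1+k(n-1)}{1+kn}>1-\frac1n .$$
So the intruder can predict a whole window almost with certainty. Replanning in every round has the same defect.

If the drone instead picks a uniform letter whenever it is free, then no prediction of $n$ rounds ever succeeds with probability above $1/(k+1)$. Optimizing each window separately can therefore be very far from protecting all of them.

### 3.2 Perpetual Control Improvisation

**Definition 3.1.** An *instance* $\mathcal C=(\mathcal H,\mathcal S,n,\epsilon,\rho)$ consists of hard and soft specifications, a window length $n\ge1$, and rationals $\epsilon\in[0,1]$ and $\rho\in(0,1)$. A strategy $\sigma$ is an *improviser* if the following hold.

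- **Hard constraint:** every possible play is in $L(\mathcal H)$.
- **Soft constraint:** $P_{\sigma,\tau}(L(\mathcal S))\ge1-\epsilon$ for every $\tau$.
- **Randomness:** $P_{\sigma,\tau}(w\mid h)\le\rho$ for every $\tau$, every history $h$ of whole rounds with positive probability, and every $n$-round continuation $w$.

The instance is *realizable* if it has an improviser. In its size $|\mathcal C|$, we count $n$ in unary and the rationals in binary.

An adversary maximizes the probability of a word by following it deterministically. So the randomness constraint is equivalent to
$$p_{t+1}p_{t+2}\cdots p_{t+n}\le\rho\qquad\text{for all } t\ge0,\text{ on every possible play.}\tag{1}$$

A safety instance is *non-reactive* if $\mathcal H$ ignores the adversary's letters. We may then fix those letters and regard histories as words of our own letters. The constraint becomes $\Pr(hw)\le\rho\Pr(h)$ whenever $|w|=n$.

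**Definition 3.2.** Let $\alpha\ge1$ and $0\le\delta<1$. An *$(\alpha,\delta)$-scheme* is an algorithm that, given $\mathcal C$, returns either $\bot$ or a finite-state improviser for $(\mathcal H,\mathcal S,\lfloor\alpha n\rfloor,\epsilon,\rho^{1-\delta})$. It may return $\bot$ only if $\mathcal C$ is unrealizable.

The hard and soft constraints are never relaxed. The guarantee obtainable from [13] by replanning is the following.

**Proposition 3.3.** *Safety instances have a polynomial-time $(2,0)$-scheme.*

*Proof.* By repeated deletion, compute the largest set $Z$ of non-rejecting states such that, from each state of $Z$, the $n$-round plays ending in $Z$ have width at least $1/\rho$. The set of states an improviser can reach between rounds has this property. So we may return $\bot$ if the initial state is outside $Z$.

Otherwise play in blocks of $n$ rounds, choosing letters with probability proportional to their widths. The adversary's moves never decrease the width, so each block has probability at most $\rho$ and ends in $Z$. Every window of $2n$ rounds contains a block. ∎

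To carry lower bounds over to longer windows we use padding.

**Lemma 3.4.** *In a non-reactive safety instance, insert $L-1$ rounds with one permitted letter before each original round. Let $kL\le N\le(k+1)L-1$. A strategy obeying the hard constraint achieves $\rho$ on windows of length $N$ iff it achieves $\rho$ on every $k$ consecutive original rounds.*

*Proof.* Every window of length $N$ contains $k$ consecutive original rounds. The window starting at round $iL+1$ contains exactly the original rounds $i+1,\dots,i+k$. ∎

## 4 Existence of Finite-State Improvisers

### 4.1 The Price of Finite Memory

**Theorem 4.1.**

1. *Every realizable safety instance has a finite-state improviser with the same $\rho$ for window $\lfloor4n/3\rfloor$.*
2. *For every $n$ divisible by 3, some realizable non-reactive safety instance has no finite-state improviser with the same $\rho$ for window $4n/3-1$.*

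**Corollary 4.2.** *Safety instances have a $(4/3,0)$-scheme, whose improvisers use algebraic probabilities. For $n\le2$, realizability of safety instances is decidable.*

The second part of the theorem comes from a small example, which we also use to explain the undecidability proof.

*Running Example.* Let $|\Sigma|=39$, $n=3$ and $\rho=9/343$. Round 1 permits 14 letters and round 2 permits two. Each later round permits two *stay* letters and one *exit* letter. After an exit, all letters are permitted forever.

Let $u_t=(3^{t+1}+2(-2)^t)/5$, the sequence $1,1,7,13,55,\dots$. It satisfies
$$u_{t+1}=u_t+6u_{t-1}\quad(t\ge1),\qquad u_{t+1}=7u_t-36u_{t-2}\quad(t\ge2).$$
Give probability $Q_t=u_t/14^t$ to each history of length $t$ that has not exited. Give probability $\rho Q_{t-2}$ to each history that exits in round $t+1$, and play uniformly after an exit. These probabilities are consistent, since the second recurrence says $Q_t=2Q_{t+1}+\rho Q_{t-2}$.

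This is an improviser. A window ending with an exit has probability exactly $\rho$, and one ending later has probability at most $1/39<\rho$. For the other windows,
$$u_{t+3}=7u_{t+1}+6u_t\le55u_t<72u_t=14^3\rho\,u_t .$$

Now take any improviser. Follow a most likely non-exit letter in each round, and let $U_t/14^t$ be the probability of the first $t$ letters. Then $U_0=1$, $U_1\ge1$ and $U_2\ge7U_1$. The bound on windows ending with an exit gives $U_{t+1}\ge7U_t-36U_{t-2}$ for $t\ge2$. Hence $D_t=U_t-U_{t-1}-6U_{t-2}$ satisfies
$$D_2\ge6(U_1-1)\ge0,\qquad D_{t+1}\ge6D_t .$$
If some $D_t$ were positive, then $U_t\ge D_t$ would grow at least like $6^t$. This contradicts $U_{t+3}\le72U_t$. So all $D_t$ vanish, and $U_t=u_t$ for all $t$.

Finally, $u_{t+1}/u_t=(9-4y)/(3+2y)$ with $y=(-2/3)^t$, and these ratios are all different. Every improviser therefore uses infinitely many probabilities.

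### 4.2 Improviser Construction: Discussion

In general an improviser must remember $n-1$ real numbers, one for each unfinished window. The example shows that it may be unable to round even two of them. One number is harmless, because a smaller past probability is always better: we can act as though it had the largest value from which we can still succeed.

Lengthen the window by $f$ rounds. If its first or last $f$ rounds contain any randomness, the window has slack and rounded probabilities suffice. Otherwise its randomness comes in bursts separated by at least $f$ deterministic rounds. When $f=\lfloor n/3\rfloor$, at most two bursts fit. So only one exact number needs to be carried from each burst to the next.

### 4.3 Improviser Construction: Details

Fix a realizable safety instance, and put
$$f=\lfloor n/3\rfloor,\qquad N=n+f,\qquad \kappa=\min(\rho,1/2),\qquad \eta=1/\lceil N/(\kappa\rho)\rceil .$$

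**Lemma 4.3.** *There is an improviser in which every probability is either 1 or at most $1-\kappa$.*

*Proof.* Take any improviser. At every history where a letter has probability strictly between $1-\kappa$ and 1, lower it to $1-\kappa$ and give the difference to another letter of positive probability. The possible plays do not change. Every probability that was raised is at most $\kappa\le\rho$, so any window containing one satisfies (1). No other window became more likely. ∎

A *marked strategy* makes two extra choices before each round. It decides whether to *mark* the round. It also gives each letter a *cap*, which is a multiple of $\eta$ in $[0,1]$ no smaller than the letter's probability. It is *good* if every possible play satisfies the following.

- **(G1)** $\mathcal H$ does not reject.
- **(G2)** The first round is marked, and every $N$ consecutive rounds include a marked one.
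- **(G3)** For every window of $N$ rounds, one of two conditions holds:
  - (a) the caps of the letters played have product at most $\rho$; or
  - (b) some suffix of the window starts with a marked round, contains at most two marked rounds, and has $\prod p_t\le\rho$.

A good strategy is an improviser for window $N$.

**Lemma 4.4.** *There is a good marked strategy.*

*Proof.* Take the improviser of Lemma 4.3, and obtain caps by rounding probabilities up. Call a round *random* if $p_t<1$, and *deterministic* otherwise. Which case occurs is known before the letter is drawn. Mark round 1 and every random round immediately preceded by $f$ deterministic rounds. Also place a *filler* mark on every other round immediately preceded by $N-1$ unmarked rounds. Then (G1) and (G2) hold.

Consider a window of $N$ rounds. Suppose its first $f$ rounds, or its last $f$ rounds, include a random one. The other $n$ rounds have product at most $\rho$, so the window has product at most $(1-\kappa)\rho$. Rounding adds at most $N\eta\le\kappa\rho$, which gives (a).

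Otherwise all its random rounds lie among the middle $n-f$. There is at least one, since $\rho<1$. The first is marked, and the suffix starting there has product at most $\rho$. No later mark in the window is a filler, so each is a random round preceded by $f$ deterministic ones. Three marks would thus span at least $2f+3>n-f$ rounds, which is impossible. This gives (b). ∎

**Lemma 4.5.** *There is a finite-state good strategy, with a number of states bounded by a computable function of the instance.*

*Proof.* Consider the beginning of a marked round. Its *type* $d$ consists of the state of $\mathcal H$ and the played caps and marks of the last $N-1$ rounds, or of all rounds if there are fewer. Its *residue* $r$ is the product of the $p_t$ from the previous marked round through the last completed round. Initially $r=1$.

Whether a continuation satisfies (G1)–(G3) from now on depends on the past only through $(d,r)$. Indeed, a suffix in (b) that starts in the past and ends now or later contains the present mark, so it starts at the previous mark. Decreasing $r$ preserves goodness.

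For fixed $d$, consider pairs consisting of $r\in[0,1]$ and a continuation that marks its first round. They form a compact space, being a countable product of an interval, simplices and finite sets. A violation is witnessed either by a probability exceeding its cap, or by a finite history of positive probability on which a discrete condition fails or finitely many products exceed $\rho$. These are open conditions, so the good pairs form a compact set. When that set is nonempty, choose a pair $(\theta_d,\sigma_d)$ in it with largest residue.

Start with $\sigma_d$ for the initial type, which exists by Lemma 4.4. Whenever the current strategy is about to mark a round after its first, compute the new type $d'$ and switch to $\sigma_{d'}$. The remainder of the current strategy is a good continuation for the new type and residue $r'$. So $\sigma_{d'}$ exists and $r'\le\theta_{d'}$, which makes $\sigma_{d'}$ good for the actual past.

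The resulting strategy is good. It needs to remember only the last type and at most $N$ rounds since then. ∎

*Proof (of Theorem 4.1).* Part 1 is Lemma 4.5. For part 2, pad the running example with $L=n/3$. By Lemma 3.4 it is realizable for window $n$, and every improviser for window $4L-1$ uses infinitely many probabilities. ∎

*Proof (of Corollary 4.2).* Enumerate the memory automata within the bound of Lemma 4.5, together with the supports of their distributions. For each, the hard constraint is a graph reachability test, and (1) for window $N$ is a finite system of polynomial inequalities. Return a solution if there is one, and $\bot$ otherwise. For $n\le2$ we have $N=n$. ∎

## 5 Undecidability

**Theorem 5.1.** *For every $n\ge9$ there are an alphabet $\Sigma$ and a rational $\rho$ for which realizability of non-reactive safety instances is undecidable. More precisely, it is $\Pi^0_1$-complete.*

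The input here is just a finite labelled graph. The question is whether it has a random walk, with arbitrary memory, whose next $n$ letters can never be guessed with probability above $\rho$.

**Corollary 5.2.** *For $1\le\alpha<10/9$ there is no $(\alpha,0)$-scheme, even for non-reactive safety instances.*

### 5.1 The Reduction: Discussion

In the running example, the exit can absorb an amount of probability proportional to that of an earlier history. The best strategy fills the exit, and the probability left over follows a linear recurrence. We will build exits that look back by a chosen number of rounds. They realize recurrences
$$x_t=w\,x_{t+1}+\sum_{j=1}^8c_j\,x_{t-j},\qquad w>0,\quad c_j\ge0.\tag{2}$$
The signs are restrictive, but they allow an arbitrary next term whenever the present term lies in the interior of the convex hull of earlier ones. By representing terms as linear forms, we can use this freedom to simulate matrix products.

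Without an adversary, we must also force the walk to explore every product. We do so by making the randomness constraint tight on both sides of each branch.

Our starting point is the standard quadratic encoding of Post's correspondence problem [20], as used for probabilistic automata [5]. Storing signed data as a small perturbation of a positive vector goes back to Turakainen [23].

### 5.2 The Reduction: Details

Fix $n\ge9$.

**Lemma 5.3.** *There is an integer $P>n$ with the following property. From an instance of Post's problem we can compute a finite rooted graph in which every path from the root carries numbers $x_0=1,x_1,\ldots\in[1/2,3/2]$, with $x_t$ determined by the first $t$ edges. Each vertex is reached either at a single time below $P$, or only at times at least $P$ in a single class modulo $P$. Moreover:*

1. *Each non-terminal vertex has rational coefficients for which (2) holds whenever a path is there at time $t$. They come from a finite set depending only on $n$, and all $c_j$ vanish if $t<P$.*
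2. *We have $x_t=x_{t-n}=1$ at every positive multiple $t$ of $P$. Each non-terminal vertex has one or two outgoing edges, and has two only at times $t\equiv-1\pmod P$.*
3. *Terminal vertices occur only after time $P$. The Post instance has a solution iff some path reaches one at a time $t$ with $x_t>x_{t-1}$.*

*Proof.* **Matrices.** Write the words of the Post instance with digits 1 and 2. Represent the two strings built so far by their base-3 values $a,b$, which are equal iff the strings are. Appending a digit to either string acts on
$$(1,a,b,a^2,ab,b^2)$$
by a triangular matrix with positive diagonal. These four matrices and the identity are our *instructions*.

Build a finite program whose nodes are instructions or *halt*. Each instruction node has two successors, possibly equal. Its paths to *halt* should append exactly the pairs of words given by nonempty sequences of indices. Start from $z=(1/2,0,0,0,0,0)$, and define
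$$\psi(z)=(z_1-z_4+2z_5-z_6)/5 .$$
This is a positive multiple of $1-(a-b)^2$. So the instance has a solution iff some path halts with $\psi(z)>0$. Multiplying the instructions by positive scalars does not affect this.

**Small steps.** Define linear forms $\ell_i(z)=z_i$ for $i\le6$ and $\ell_7=-(\ell_1+\dots+\ell_6)$, and put $\|z\|=\max_i|\ell_i(z)|$. For a matrix $E$ and $1\le i\le7$, consider the simplex of forms with vertices
$$\ell_1E,\ \dots,\ \ell_{i-1}E,\ \ell_i,\ \dots,\ \ell_7 .\tag{3}$$
For $E=I/2$, its vertices span the six-dimensional space and have a strictly positive linear relation. So 0 is an interior point, and hence so is $\ell_i/2=\ell_iE$.

There is therefore a neighborhood $\mathcal U$ of $I/2$ in which every $E$ is invertible, satisfies $\|Ez\|\le\|z\|$, and has both 0 and $\ell_iE$ in the interior of (3) for every $i$.

For an instruction $A$, put
$$A_j=I+\tfrac jm(A-I),\qquad E_j=\tfrac12A_jA_{j-1}^{-1}\qquad(1\le j\le m),$$
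with $A_0=I$. The segment from $I$ to $A$ consists of invertible triangular matrices. So we can fix one $m\ge n$ for which all $E_j$ lie in $\mathcal U$, for all five instructions. Then $E_m\cdots E_1=2^{-m}A$. Set $P=7m+2$.

**Blocks.** To execute $A$ on $z$, list the $7m$ *data terms*
$$1+\ell_i(E_j\cdots E_1z),$$
ordered first by $j=1,\dots,m$ and then by $i=1,\dots,7$. Insert one extra term 1 before the last $n-1$ data terms, and another after them. This gives a block of length $P$. The next block starts from $2^{-m}Az$.

Before the first instruction, put $x_0=\dots=x_P=1$, except that $x_{P-8+i}=1+\ell_i(z)$ for $i=1,\dots,7$ and the initial $z$. At *halt*, append the single term $1+\psi(z)$. Since $|\psi(z)|\le\|z\|\le1/2$ throughout, all terms lie in $[1/2,3/2]$.

**Recurrences.** For $t<P$, take $w=x_t/x_{t+1}$. For $t\ge P$, let $z$ be the input to the program node that produces $x_{t+1}$. Write $x_{t+1}$, $x_t$ and the seven data terms preceding $x_t$ in the form $x_s=1+\phi_s(z)$, with $\phi_s$ linear.

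Inserted terms are separated by at least eight data terms. So those seven data terms occur among $x_{t-1},\dots,x_{t-8}$. After an invertible change of coordinates, their forms are the vertices of a simplex (3), and $\phi_t$ is an interior point. Thus
$$\frac{\phi_t-w\phi_{t+1}}{1-w}$$
is a convex combination of these forms for a small rational $w>0$. This gives rational coefficients with $w+\sum_jc_j=1$ for which (2) holds identically in $z$. They depend only on the kind of program node and the position in it.

Finally, replace each instruction node by a chain of $P$ vertices carrying these coefficients. Its last vertex branches to the two successors. Replace *halt* by one vertex followed by a terminal vertex, and put the initial chain of $P$ vertices in front. Properties 1–3 follow from the construction. ∎

We now turn this graph into an automaton. For an integer $M$ chosen below, put $\rho=M^{-n}$ and
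$$\mu_t=\begin{cases}M^{-t}3^{\,n-t}&\text{if $t$ is a positive multiple of }P,\\ M^{-t}3^{-t}&\text{otherwise.}\end{cases}$$
For $t\ge n$ we have
$$\mu_t=\rho\mu_{t-n}\ \text{ if }P\mid t,\qquad \mu_t\le\rho\mu_{t-n}/3\ \text{ otherwise.}\tag{4}$$

A *bundle* is a set of parallel transitions with distinct letters. At a vertex reached at time $t$, replace the outgoing edge by a bundle of $w\mu_t/\mu_{t+1}$ letters. If there are two edges, each gets half as many. We call these the *main* transitions.

For each $c_j>0$, also attach a *drain* of lag $j$, which is a separate chain of bundles. To define it, put
$$\nu_{t-j+n}=\rho\mu_{t-j},\qquad \nu_s=M^{-s}3^{-t-1}\quad\text{for all other }s>t.$$
The first bundle has $c_j\mu_t/\nu_{t+1}$ letters, and the bundle from time $s$ to time $s+1$ has $\nu_s/\nu_{s+1}$ letters. The latter number is $M$ for all $s\ge t+n$, so the chain ends in a loop. A terminal vertex gets just one drain, with $j=1$ and $c_1=1$.

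Each bundle size is $M$ times a positive rational determined by its place in the automaton. These rationals come from a finite set depending only on $n$. Choose $M$ to clear their denominators, and choose $\Sigma$ large enough for the bundles leaving each state to be disjoint. All unused letters reject. Both $\Sigma$ and $\rho$ depend only on $n$.

**Lemma 5.4.** *If the Post instance has no solution, the resulting instance is realizable.*

*Proof.* Give each main history of length $t$ probability $\mu_tx_t$. In a drain of lag $j$ entered from time $t$, give each history of length $s$ probability $\nu_sx_{t-j}$. In a terminal vertex's drain, use $\nu_sx_t$ instead, noting that $x_t\le x_{t-1}$ by assumption. By (2) and the bundle sizes, each history's probability is the sum of those of its permitted extensions. So this defines a strategy obeying the hard constraint.

Compare a history of length $s$ with its prefix of length $s-n$. For main histories, the required bound follows from (4): either $x_s=x_{s-n}=1$, or the factor 3 covers the ratio $x_s/x_{s-n}$.

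In a drain, the bound at $s=t-j+n$ holds by the definition of $\nu_s$. At any other $s$, the probability is at most $M^{-s}3^{-t}/2$. If the prefix is a main history, then $s-n\le t$, so this is at most $\rho\mu_{s-n}x_{s-n}$. If the prefix lies in the drain, use $\nu_s\le\rho\nu_{s-n}$. ∎

**Lemma 5.5.** *If the Post instance has a solution, the resulting instance is unrealizable.*

*Proof.* Suppose there is an improviser. Follow a path to a terminal vertex at which $x_t>x_{t-1}$, choosing a most likely letter in each bundle. Write $\mu_tX_t$ for the probability of the first $t$ letters. We bound the probability that can leave this history by each route.

- A drain of lag $j$ has $c_j\mu_t/\nu_{t-j+n}$ extensions of length $t-j+n$. By the randomness constraint, each has probability at most $\rho\mu_{t-j}X_{t-j}$. So the drain takes at most $c_j\mu_tX_{t-j}$.
- A single main bundle takes at most $w\mu_tX_{t+1}$.
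- At a branch, the chosen bundle takes at most $\frac w2\mu_tX_{t+1}$. By the randomness constraint and (4), the other takes at most $\frac w2\mu_tX_{t+1-n}$.

At a branch we also have $x_{t+1-n}=x_{t+1}$. So at every non-terminal vertex there are $w'>0$ and $c'_j\ge0$ with
$$X_t\le w'X_{t+1}+\sum_{j\ge1}c'_jX_{t-j},\qquad x_t=w'x_{t+1}+\sum_{j\ge1}c'_jx_{t-j}.$$
Put $r_t=X_t/x_t$, so that $r_0=1$. If $r_0\le\dots\le r_t$, then
$$w'X_{t+1}\ge r_t\Big(x_t-\sum_jc'_jx_{t-j}\Big)=r_tw'x_{t+1}.$$
By induction $r_t$ is nondecreasing. At the terminal vertex this gives $X_t>X_{t-1}$. But its only route is a drain taking at most $\mu_tX_{t-1}$, a contradiction. ∎

*Proof (of Theorem 5.1).* Hardness follows from the two lemmas. For membership in $\Pi^0_1$, strategies form a compact space, and each violation is an open condition witnessed by a finite history. So an unrealizable instance is already infeasible on some finite number of rounds. Feasibility on a given number of rounds is decidable. ∎

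*Proof (of Corollary 5.2).* Choose $L$ with $9\alpha L\le10L-1$, and pad the instances for $n=9$. By Lemma 3.4, the padded instance is realizable for window $9L$, or for window $\lfloor9\alpha L\rfloor$, exactly when the original is realizable. A scheme would therefore decide the original. ∎

## 6 A Generic Approximation Scheme

We now keep the window length and allow a small loss of entropy. The randomness constraint can then be compiled into a finite game, to which existing synthesis algorithms apply.

**Theorem 6.1.** *Fix $\Sigma$. For rational $0<\delta<1$, put $R=\lceil2/\delta\rceil$. In each case below there is a $(1,\delta)$-scheme running in time polynomial in $|\mathcal C|$ and $\binom{n+R}{R}$, apart from one call to a game solver.*

1. *If there is no soft constraint, the call solves a parity game with the priorities of $\mathcal H$.*
2. *If $\mathcal H$ is a safety automaton, the call solves a stochastic parity game with the priorities of $\mathcal S$.*

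*In both cases there is also a $(1+\delta,\delta)$-scheme, with $2^R$ in place of the binomial coefficient.*

**Corollary 6.2.** *Suppose there is no soft constraint. For a fixed alphabet and a fixed number of priorities, there is a $(1,\delta)$-scheme running in time $|\mathcal C|^{O(1/\delta)}$. If $n$ is also fixed, its time is polynomial in $|\mathcal C|$ and $1/\delta$. For LTL hard constraints there is a $(1,\delta)$-scheme running in doubly exponential time, even when the propositions and $\delta$ (in binary) are part of the input.*

The last bound is the same as for ordinary LTL synthesis [19].

Put $K=(R+1)n$, and choose a rational $\lambda$ with
$$\lambda^{K+1}\le\rho\le\lambda^K .$$
The admissible interval has length at least $\rho(1-\rho)/(K(K+1))$, so binary search finds $\lambda$ in time polynomial in $|\mathcal C|$ and $R$.

A move of probability $p$ may claim any *credit* $c\in\{0,\dots,K\}$ with $p\le\lambda^c$. We count credits approximately by storing a few timestamps, a technique from sliding-window streaming algorithms [11, 17].

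**Lemma 6.3.** *For an integer $b\ge1$, put $a=\lceil(n-1)/b\rceil$ and $n'=n+2(b-1)$. There is a safety automaton reading credits, with at most $nb\binom{a+R}{R}+1$ states, such that:*

1. *it accepts if every $n$ consecutive credits sum to at least $Rn$;*
2. *if it accepts, every $n'$ consecutive credits sum to more than $(R-1)n$.*

*Proof.* Issue a token for each positive multiple of $n$ that the total credit reaches or passes. Add $R$ artificial tokens at time 0. At time $t$, a token issued at time $s$ has *age* $\lceil t/b\rceil-\lceil s/b\rceil$.

The automaton stores the total credit modulo $n$, the time modulo $b$, and the multiset of ages of the latest $R$ tokens. It rejects if one of these ages exceeds $a$ at the end of a round. This gives the bound on states.

Under the hypothesis of part 1, the latest $R$ tokens always satisfy $t-s\le n-1$, so their ages are at most $a$. Conversely, age at most $a$ implies $t-s\le ab+b-1\le n'-1$. So if the automaton accepts, every window of $n'$ rounds issues at least $R$ tokens. That requires more than $(R-1)n$ credit. ∎

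Call this automaton the *monitor*.

**Lemma 6.4.** *If a play satisfies (1) and every move claims its largest permitted credit, the monitor accepts. If the monitor accepts any sequence of permitted credits, every window of $n'$ rounds has $\prod p_t\le\rho^{1-\delta}$.*

*Proof.* Consider $n$ rounds with largest credits $c_t$. If one is $K$, their sum is at least $Rn$. Otherwise $p_t>\lambda^{c_t+1}$ for each of them, so
$$\lambda^{n+\sum c_t}<\prod p_t\le\rho\le\lambda^K ,$$
and again $\sum c_t\ge Rn$.

Conversely, an accepted window of $n'$ rounds has product at most $\lambda^{(R-1)n+1}$. This is at most $\rho^{1-\delta}$, because
$$\frac{(R-1)n+1}{K+1}\ge\frac{R-1}{R+1}\ge1-\delta .$$
∎

*Proof (of Theorem 6.1).* For $c\in\{0,\dots,K\}^\Sigma$, let $\Delta_c$ be the polytope of distributions $p$ with $p(u)\le\lambda^{c(u)}$ for all letters $u$. Its extreme points arise by filling the letters to capacity in some order until the total is 1. So there are at most $|\Sigma|!$ of them.

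Define a stochastic game $\mathcal G$ whose positions record the states of $\mathcal H$, $\mathcal S$ and the monitor. In each round:

1. We choose $c$ and an extreme point $p$ of $\Delta_c$.
2. Chance draws our letter $u$ from $p$, and the monitor reads $c(u)$.
3. The adversary chooses its letter.

A deterministic positional strategy in $\mathcal G$ is a finite-state strategy in the original game. If it never lets the monitor reject, it achieves $\rho^{1-\delta}$ on windows of length $n'$, by Lemma 6.4.

Conversely, let $\sigma$ be an improviser for $\mathcal C$. After a history $h$ of letters, let $c$ be the vector of largest credits for $\sigma(h)$. Write $\sigma(h)$ as a convex combination of extreme points of $\Delta_c$, and choose one of them with the corresponding probability. Every play produced in this way is possible under $\sigma$. So it satisfies $\mathcal H$ and is accepted by the monitor.

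Moreover, given the letters so far, our next letter has distribution exactly $\sigma(h)$. For any adversary in $\mathcal G$, let $\tau$ be the conditional distribution of its next letter given the letters so far. The play then has law $P_{\sigma,\tau}$, so it satisfies $\mathcal S$ with probability at least $1-\epsilon$.

In both cases, first solve a safety game, treating chance as hostile, to delete all positions and moves from which rejection by the monitor can be forced. In case 2, do so for rejection by either the monitor or $\mathcal H$. Return $\bot$ if the initial position is deleted. The strategy obtained from $\sigma$ never uses a deleted move.

In case 1, let the opponent choose $u$ from the support of $p$, and solve the parity game for $\mathcal H$. If $\mathcal C$ is realizable, we win it. In case 2, solve the stochastic parity game for $\mathcal S$. If $\mathcal C$ is realizable, its value is at least $1-\epsilon$. Return the positional strategy when the relevant test succeeds, and $\bot$ otherwise.

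For the first bound take $b=1$. For the second take $b=\lfloor\delta n/2\rfloor+1$, so that $n'\le(1+\delta)n$, $a\le R$ and $\binom{a+R}{R}\le4^R$. Each position has at most $(K+1)^{|\Sigma|}|\Sigma|!$ moves, and their probabilities have bit length polynomial in $|\mathcal C|$ and $R$. ∎

*Proof (of Corollary 6.2).* The first two claims follow from $\binom{n+R}{R}\le\min\{(n+1)^R,(R+1)^n\}$. An LTL formula has a deterministic parity automaton with doubly exponentially many states and exponentially many priorities [18]. Even with exponential $|\Sigma|$ and $R$, the game has doubly exponential size and can be solved in doubly exponential time. ∎

## 7 Optimality of the Exponent

The monitor stores $O(1/\delta)$ timestamps. We show that a specification can use that many timestamps as working memory, so no algorithm can avoid the resulting cost. The passage from alternating space to a fixed polynomial lower bound follows Adachi, Iwata and Kasai [1].

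**Theorem 7.1.** *Consider safety instances over $\{0,1\}$, and the problem of distinguishing realizable instances from those that remain unrealizable when $\rho$ is replaced by $\rho^{1-\delta}$.*

1. *There is a constant $\gamma>0$ such that, for every sufficiently small fixed $\delta>0$, no deterministic Turing machine solves this problem in time $O(|\mathcal C|^{\gamma/\delta})$.*
2. *If the integer $1/\delta$ is part of the input in unary, the problem is $\mathsf{EXPTIME}$-complete.*

Any $(1,\delta)$-scheme solves this problem, so the lower bounds apply to schemes.

A *register game* has $R$ registers, numbered $1,\dots,R$, with values in $\{0,\dots,B-1\}$ and initially zero. It also has a finite control with a losing state. In step $q=1,2,\dots$, we choose a bit and then the adversary does. A table uses these bits, the control state and register $j\equiv q\pmod R$ to update the control state and that register. We win by avoiding the losing state forever.

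**Lemma 7.2.** *From a register game we can construct a safety instance over $\{0,1\}$, in time polynomial in $R$, $B$ and the size of the table, with the following properties. If we win the game, the instance is realizable. If we do not, it is unrealizable even with bound $\rho^{1-\delta}$, for every $\delta\le1/(2R)$.*

*Proof.* Put
$$k=2RB,\qquad L=5k,\qquad n=k(L+2),\qquad \rho=2^{-RL}.$$
Divide time into *slots* of $L+2$ rounds, numbered from 0. Our letter in the first round of a slot says whether the slot is *active*. The second round is available for the players' bits. In the remaining $L$ rounds, our letters are free if the slot is active and must be 0 otherwise.

**Storing registers.** Group the slots into *segments* of $B$ slots, also numbered from 0. For $q\ge0$, let $e(q,j)$ count the steps among $1,\dots,q$ that update register $j$. The value of register $j$ after step $q$ is recorded in segment
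$$s(q,j)=2Rq+2(j-1)-e(q,j).$$
These numbers increase in the lexicographic order of $(q,j)$. Indeed, $s(q,j+1)-s(q,j)\in\{2,3\}$ and $s(q+1,1)-s(q,R)=1$. The gaps depend on $q$ only modulo $R$.

The automaton requires exactly one active slot in each of these segments, and none elsewhere. Let $y(q,j)\in\{0,\dots,B-1\}$ be the offset of that slot. The bits for step $q$ are read in the last slot of segment $s(q-1,R)$.

The automaton checks that every $y(0,j)$ is zero. For step $q$, updating register $j$, it applies the table to $y(q-1,j)$ and checks that:

- the new control state is not losing;
- $y(q,j)$ is the value prescribed by the table;
- $\sum_{i\ne j}y(q,i)=\sum_{i\ne j}y(q-1,i)$.

It stores the control state, its place in the periodic schedule, and a constant number of integers at most $RB$. So it has polynomial size.

**Windows protect the registers.** The active slot for $(q,j)$ has number $T(q,j)=Bs(q,j)+y(q,j)$. The first $k$ slots contain at least $R$ active ones. Hence every $k$ consecutive slots contain at least $R$ active ones iff
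$$T(q,j)\le T(q-1,j)+k\qquad\text{for all }q\ge1\text{ and all }j.\tag{5}$$
For the register updated in step $q$, this holds automatically. For every other register it says $y(q,j)\le y(q-1,j)$. Together with the check on sums, (5) forces all those registers to remain unchanged.

**Correctness.** If we win the register game, simulate a winning strategy and choose all free letters uniformly. Then (5) holds. For each of the last $L$ positions within a slot, any window of $n$ rounds contains that position in $k$ consecutive slots. So it contains at least $RL$ uniform bits, as required.

Conversely, take an improviser for $\rho^{1-\delta}$, and always play a letter it makes most likely. Every resulting play is accepted by $\mathcal H$. If some $k$ consecutive slots contained at most $R-1$ active ones, their probability would be at least
$$2^{-2k-(R-1)L}>2^{-RL+L/2}\ge\rho^{1-\delta}.$$
So (5) holds, and the play is a faithful simulation that avoids the losing state. This gives a winning strategy in the register game. ∎

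*Proof (of Theorem 7.1).* A register game can simulate a halting alternating Turing machine on a given input, if its binary work tape has at most $R\log B$ cells and $B$ is a power of two. The registers hold the tape. The control holds the machine state, the head positions and the step number modulo $R$. One cycle through the registers reads the scanned cell. A second cycle performs the transition chosen by the player who owns the state.

The simulation of time by alternating space [8] stores only a time and a position in a one-tape computation. It therefore gives an absolute integer $c$ such that every language in $\mathsf{DTIME}(m^r)$ has a halting alternating machine with $cr\lceil\log m\rceil$ binary cells, for all large input lengths $m$.

Take $r=\lfloor1/(2c\delta)\rfloor$, $R=cr$ and $B=2^{\lceil\log m\rceil}$. By Lemma 7.2, each such language reduces to our problem in time $O(m^{c'})$, where the exponent $c'$ is absolute. Put $\gamma=1/(8cc')$. For small $\delta$, an algorithm with running time $O(|\mathcal C|^{\gamma/\delta})$ would give $\mathsf{DTIME}(m^r)\subseteq\mathsf{DTIME}(m^{r/2})$. This contradicts the time hierarchy theorem.

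For part 2, take $B=2$ and $R$ polynomial in $m$, and use $\mathsf{APSPACE}=\mathsf{EXPTIME}$ [8]. The upper bound is Theorem 6.1. ∎

## 8 Conclusion

We extended the randomness constraint of reactive control improvisation to every window of an infinite play. For one window, Fremont and Seshia found that requiring randomness does not raise the complexity of synthesis for the specifications they studied. With overlapping windows it turns a polynomial-time problem into an undecidable one. An arbitrarily small fixed loss of entropy brings back polynomial time and finite-state controllers. Table 1 summarizes the results for safety instances.

**Table 1.** Synthesis for safety instances that are realizable with window $n$ and bound $\rho$. Running times assume a fixed alphabet with at least two letters.

| Window achieved | Bound achieved | Result |
|---|---|---|
| $n$ | $\rho$ | realizability decidable for $n\le2$, undecidable for each $n\ge9$ |
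| $\lfloor\alpha n\rfloor$, $\alpha<10/9$ | $\rho$ | no scheme exists |
| $\lfloor\alpha n\rfloor$, $\alpha<4/3$ | $\rho$ | finite memory can be insufficient |
| $\lfloor4n/3\rfloor$ | $\rho$ | computable and finite-state |
| $2n$ | $\rho$ | polynomial time, by replanning |
| $n$ | $\rho^{1-\delta}$ | time $\lvert\mathcal C\rvert^{\Theta(1/\delta)}$ |
| $\lfloor(1+\delta)n\rfloor$ | $\rho^{1-\delta}$ | time $2^{O(1/\delta)}\,\mathrm{poly}(\lvert\mathcal C\rvert)$ |

The two negative results about longer windows differ in strength. Below $4/3$, finite-state improvisers may not exist. Below $10/9$, the proof of Corollary 5.2 shows that no algorithm can even distinguish realizable instances from those that stay unrealizable with the longer window.

Several questions remain. We have not settled decidability for $3\le n\le8$, nor whether that distinction is computable for factors between $10/9$ and $4/3$. The memory lower bound concerns deterministic updates, and machines with hidden random updates may do better. The $4/3$ construction is not efficient. It also changes probabilities in Lemma 4.3, so it does not cover soft constraints. Finally, it would be useful to handle a liveness hard constraint together with a soft constraint, and to represent the monitor of Sec. 6 symbolically.
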